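\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inte}{\operatorname{int}}

\title{\LARGE \bf Incompressibility of FIR Tubes for Single-Input Systems\\ on Open Sets of Constraints and Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
System level tube-based model predictive control describes its tubes by a finite impulse response~(FIR), whose horizon may have to grow as the tubes approach the best linear ones. This paper shows that the resulting memory can be unavoidable. For every controllable single-input system with $n\ge6$ states, we construct a nonempty open set of symmetric parallelotopic constraint and disturbance sets on which the following holds almost everywhere. The shortest FIR horizon $N(\eps)$ that comes within a factor $1+\eps$ of the optimal linear peak-to-peak gain is of order $\log(1/\eps)$. For small $\eps$, every linear controller of this accuracy, time-varying or not, has at least $cN(\eps)$ states, while the FIR controller has at most $N(\eps)+n$. One can take $c=1/200$, and $c$ arbitrarily close to one if $n$ is large. The same bound holds for continuous nonlinear controllers if the gain is measured incrementally. In particular, almost everywhere on these sets no linear $\ell_1$-optimal controller has finite order.
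\end{abstract}

\section{INTRODUCTION}
Tube-based model predictive control~(MPC) plans a nominal trajectory and relies on an auxiliary feedback, the tube controller, to keep the true trajectory close to it. The constraints are tightened by the possible deviations, so the tube controller determines how large a disturbance the scheme accepts. The classical schemes use a static gain~\cite{Chisci,Mayne}, whereas later ones optimize the closed-loop response to past disturbances~\cite{Goulart,Rakovic,Anderson}. Sieber, Zanelli, Bennani, and Zeilinger~\cite{Sieber} impose a finite impulse response~(FIR) constraint on this response. Their system level disturbance reachable sets~(SL-DRS) bound the deviations for all time by a finite Minkowski sum and can be optimized by convex programming. A related deadbeat construction is given in~\cite{Schildbach}.

The price of the FIR constraint is memory, since better tubes may need longer horizons. One may suspect that this price is an artifact. A single stable pole produces a response that no finite horizon reproduces, so a controller with freely chosen poles might replace a long FIR by a few states. One might even expect an exactly optimal controller of finite order for all but exceptional data. In this paper, we show that both expectations fail on open sets of data.

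\textit{Contributions:} We consider controllable single-input systems with additive disturbances, where the constraint and disturbance sets are symmetric parallelotopes. Let $N(\eps)$ be the shortest FIR horizon, and $d(\eps)$ the smallest number of controller states, that achieve the optimal linear peak-to-peak gain up to a factor $1+\eps$. Controllers may be time-varying. They may also be continuous and nonlinear, with the gain measured incrementally. For \emph{every} such system with $n\ge6$ states, we find a nonempty open set of constraint and disturbance sets on which, almost everywhere and for small $\eps$,
\begin{equation}\label{eq:main}
\begin{gathered}
N(\eps)=\Theta(\log(1/\eps)),\\
c\,N(\eps)\le d(\eps)\le N(\eps)+n.
\end{gathered}
\end{equation}
Here $c=1/200$, and any $c<1$ is possible for sufficiently large~$n$ (Theorem~\ref{thm:main}). In the latter case, no controller of this class saves more than a small fraction of the FIR states. The reason is that the optimal response is generated by a chaotic map. The logarithmic rate is the largest that can occur on a set of positive measure if the system has no pole on the unit circle (Proposition~\ref{prop:upper}).

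\textit{Related Work:} The underlying design problem is a state-feedback $\ell_1$ problem. One-block problems without zeros on the unit circle have FIR optima~\cite{DP}. For multiblock problems, rational optima are known in special cases~\cite{Staffans}, and the order inflation of FIR approximations is one motivation for the method of~\cite{DD93}. Closest to this paper are~\cite{Meyer,DD92}, which show that optimal controllers can have arbitrarily large finite order as the plant varies. In contrast, \eqref{eq:main} concerns fixed and typical data, applies to suboptimal controllers, and matches the FIR upper bound. We know of no published bound of this kind.

Several ideas in the proof come from elsewhere. Chaotic optimal paths under strong discounting are known in economics~\cite{BM}, also for linear programs~\cite{NY}, and complicated dynamics are embedded in MPC closed loops in~\cite{Lofberg}. There the cost is chosen freely, whereas here it consists of Lagrange multipliers that the data must force. Averaging and linearization of $\ell_1$ controllers appear in~\cite{SD,DS}. Lower bounds in approximation theory by counting sign vectors and by antipodal arguments go back to~\cite{Warren} and~\cite{DHM}.

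Section~\ref{sec:pre} defines the problem and Section~\ref{sec:opt} bounds the FIR horizon from above. Section~\ref{sec:chaos} constructs the open sets and Section~\ref{sec:lower} proves the lower bound. An example and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Notation and Basic Definitions}
We write $[x]_i$ for the entries of a vector and $\|\cdot\|$ for the $1$-norm and its induced norm. ``Almost every'' refers to Lebesgue measure. The letter $C$ denotes positive constants that may change from line to line. They never depend on time indices, horizons, $\eps$, or the controller.

Throughout, we consider the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\quad x(0)=0,
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R$, $w(t)\in\mathcal W$, and $(A,B)$ controllable. In tube-based MPC, \eqref{eq:sys} describes the deviation from the nominal plan. A \emph{trajectory} is a sequence with $x_{j+1}=Ax_j+Bu_j$.

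\begin{definition}[Specification]
A specification consists of invertible matrices $H_x,G\in\R^{n\times n}$, a number $H_u>0$, and a positive vector $h=(h_0,\dots,h_n)$. With $z_0(x,u)=H_uu$ and $z_i(x,u)=[H_xx]_i$, it defines
\begin{align*}
\mathcal X\times\mathcal U&=\{(x,u)\mid |z_i(x,u)|\le h_i,\ 0\le i\le n\},\\
\mathcal W&=G[-1,1]^n.
\end{align*}
The columns of $G$ are denoted by $g_1,\dots,g_n$.
\end{definition}

\subsection{FIR Tubes}
A \emph{response} $\Phi$ is an absolutely summable sequence with $\Phi_x^0=I$ and $\Phi_x^{j+1}=A\Phi_x^j+B\Phi_u^j$. Equivalently, it consists of $n$ independently chosen summable trajectories $(\Phi_x^jg_l,\Phi_u^jg_l)_{j\ge0}$ starting in $g_1,\dots,g_n$, which we call its \emph{columns}. Its tubes $\bigoplus_j\Phi_x^j\mathcal W$ and $\bigoplus_j\Phi_u^j\mathcal W$ tighten the $i$-th constraint by
\[
L_i(\Phi)=\sum_{l=1}^n\sum_{j\ge0}|z_i(\Phi_x^jg_l,\Phi_u^jg_l)|.
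\]
We set $\gamma(\Phi)=\max_iL_i(\Phi)/h_i$ and $\gamma^*=\inf_\Phi\gamma(\Phi)$. This is the optimal linear peak-to-peak gain. It is finite by controllability and positive because $\Phi_x^0=I$.

\begin{definition}[Required horizon]
For $\eps>0$, $N(\eps)$ is the least $N$ for which some response vanishes for all $j\ge N$ and satisfies $\gamma(\Phi)\le(1+\eps)\gamma^*$.
\end{definition}

The tubes of a response for the disturbance set $\alpha\mathcal W$ fit into the constraints exactly when $\alpha\gamma(\Phi)\le1$. Thus $N(\eps)$ is the shortest horizon at which the offline SL-DRS problem of~\cite{Sieber} accepts the fraction $1/(1+\eps)$ of the largest disturbance that any response accepts.

\subsection{General Tube Controllers}
A \emph{controller of order $d$} has the form
\[
\xi(t+1)=\varphi_t(\xi(t),x(t)),\quad u(t)=\pi_t(\xi(t),x(t)),
\]
where $\xi(t)\in\R^d$, the initial state is fixed, and the maps $\varphi_t,\pi_t$ are continuous.

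\begin{definition}[Gain and required order]\label{def:gain}
A controller has gain at most $\gamma$ if the following holds for all $\alpha>0$. Whenever two disturbance sequences in $\mathcal W$ differ by an element of $\alpha\mathcal W$ at all times, the resulting pairs $(x,u)$ differ by an element of $\alpha\gamma(\mathcal X\times\mathcal U)$ at all times. We denote by $d(\eps)$ the least order of a controller with gain at most $(1+\eps)\gamma^*$.
\end{definition}

For linear controllers, this incremental gain is the usual peak-to-peak gain. A response of horizon $N$ is implemented by $u(t)=\sum_{j<N}\Phi_u^jw(t-1-j)$, which has gain at most $\gamma(\Phi)$. Storing $Ax+Bu$ recovers the disturbance with $n$ states, and the single-output filter needs fewer than $N$ further states. Hence
\begin{equation}\label{eq:real}
d(\eps)\le N(\eps)+n.
\end{equation}

\subsection{Two Facts on Polynomials}
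We use Warren's bound in the version that allows zero signs.
\begin{theorem}[\cite{Warren,GJ}]\label{thm:warren}
A family of $n_p$ real polynomials of degree at most $n_d\ge1$ in $n_v\le n_p$ variables takes at most $(8e\,n_dn_p/n_v)^{n_v}$ sign vectors in $\{-1,0,1\}^{n_p}$.
\end{theorem}

Second, identify univariate polynomials with their coefficient vectors. The Mahler measure is multiplicative, and the measure of $f$ lies between $2^{-\deg f}\|f\|$ and $\|f\|_2$~\cite{Mahler}. Therefore
\begin{equation}\label{eq:mahler}
\|f_1\|\,\|f_2\|\le2^{\deg f_1+\deg f_2}\|f_1f_2\|_2.
\end{equation}

\section{OPTIMAL RESPONSES AND THEIR TRUNCATION}\label{sec:opt}
We first decouple the columns of a response by duality. For weights $\mu=(\mu_0,\dots,\mu_n)\ge0$, let $\ell(x,u)=\sum_i\mu_i|z_i(x,u)|$. Let $V(x)$ be the infimum of $\sum_j\ell(x_j,u_j)$ over summable trajectories starting in $x$. Then $V$ is a seminorm, and the Bellman residual
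\[
\Delta(x,u)=\ell(x,u)+V(Ax+Bu)-V(x)
\]
satisfies $\inf_u\Delta(x,u)=0$ for every $x$.

\begin{lemma}\label{lem:dual}
An optimal response exists. There is a nonzero $\mu\ge0$, called a multiplier, such that
\begin{equation}\label{eq:dual}
\textstyle\sum_{l=1}^nV(g_l)=\gamma^*\mu^\top h.
\end{equation}
For any multiplier, $\Delta$ vanishes along all columns of every optimal response.
\end{lemma}
\begin{proof}
A minimizing sequence is bounded in $\ell_1$. An entrywise convergent subsequence has an optimal limit by Fatou's lemma. The set of vectors that dominate some $L(\Phi)$ is convex and disjoint from the open set of vectors strictly below $\gamma^*h$. Separation gives a nonzero $\mu\ge0$ with $\mu^\top L(\Phi)\ge\gamma^*\mu^\top h$ for all $\Phi$, and equality holds at an optimum. Minimizing over each column gives~\eqref{eq:dual}. The residuals of an optimal response are nonnegative and sum to $\mu^\top L(\Phi)-\sum_lV(g_l)=0$.
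\end{proof}

The next bound follows from standard arguments.
\begin{proposition}\label{prop:upper}
The horizon $N(\eps)$ is finite. If an optimal response satisfies $\|\Phi_x^j\|\le C\rho^j$ with $0<\rho<1$, then
\begin{equation}\label{eq:trunc}
N(\eps)\le\frac{\log(1/\eps)}{\log(1/\rho)}+O(1)\quad\text{as }\eps\to0.
\end{equation}
If $A$ has no eigenvalue on the unit circle, such a $\rho$ exists for almost every specification.
\end{proposition}
\begin{proof}
Follow an optimal response up to step $J$ and then steer it to zero in $n$ steps. This increases each $L_i$ by at most $C\|\Phi_x^J\|$, which proves the first two claims.

For the last claim, consider the linear maps
\[
(x,u)\mapsto\big(x-\zeta(Ax+Bu),\,z_i(x,u)\big).
\]
Up to sign, the determinant is $H_u\det(I-\zeta A)$ for $i=0$ and $\zeta[H_x\operatorname{adj}(I-\zeta A)B]_i$ otherwise. By controllability, the $n$ coefficients of the latter are an invertible linear function of the $i$-th row of $H_x$. Thus, for almost every $H_x$, all these maps are invertible on $|\zeta|=1$, and their inverses have summable Fourier coefficients. For each $i$, every summable trajectory then obeys
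\[
\textstyle\sum_j\|(x_j,u_j)\|\le C\big(\|x_0\|+\sum_j|z_i(x_j,u_j)|\big).
\]
Choose $i$ with $\mu_i>0$ and apply this to the tail of an optimal column from step $J$, whose cost is $V(x_J)\le C\|x_J\|$. The sums $S_J=\sum_{j\ge J}\|(x_j,u_j)\|$ satisfy $S_J\le C\|x_J\|\le C(S_J-S_{J+1})$, so they decay geometrically.
\end{proof}

\section{SPECIFICATIONS WITH CHAOTIC OPTIMAL RESPONSES}\label{sec:chaos}
A weighted sum of absolute values is minimized by a weighted median, and a median of affine functions can be an expanding zigzag map. In this section, we first build such a map and show that it persists under perturbations. We then choose the specification so that its multipliers are close to the required weights.

\subsection{An Expanding Median Map}
Fix integers $\nu\ge1$ and $n\ge q\coloneqq2\nu+4$. For $0\le i<\nu$, let
\begin{align*}
\tau_{2i+1}(r)&=\tfrac18+\tfrac32(\nu r-i),\\
\tau_{2i+2}(r)&=\tfrac18+\tfrac32(i+1-\nu r),
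\end{align*}
and set $\tau_{q-3}=\tau_{q-2}=\tau_{q-1}=0$ and $\tau_q=1$. For $r\in[0,1]$, the $\nu$-th smallest of $\tau_1(r),\dots,\tau_{2\nu}(r)$ is
\[
\tau(r)=\tfrac18+\tfrac32\operatorname{dist}(\nu r,\mathbb Z)\in[\tfrac18,\tfrac78].
\]
Indeed, if $\nu r\in[i,i+1]$, the $\nu-1-i$ later increasing lines and the $i$ earlier decreasing lines are at most $1/8$, and $\tau(r)$ is the smallest remaining value. For $b\le2\nu$, we have $\tau_b(r)=\tau(r)$ exactly when $2\nu r\in[b-1,b]$.

Let $y(x)=[x]_{q-1}$ and $s(x)=[x]_{q-1}-[x]_q$. Define $\bar M\in\R^{n\times n}$ and $\bar D\in\R^n$ by
\[
[\bar Mx]_i=\tau_i(0)s(x)+\tau_i'\,y(x),\quad[\bar D]_i=1\quad(i\le q),
\]
where $\tau_i'$ is the slope of $\tau_i$, and by zero rows for $i>q$. For $(M,D)$ near $(\bar M,\bar D)$, we introduce the thresholds
\[
\theta_i(x)=[Mx]_i/[D]_i,\qquad i\le q,
\]
and let $m(x)$ be the $\nu$-th smallest of $\theta_1(x),\dots,\theta_{2\nu}(x)$. The median map and its linear branches are
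\[
\Psi(x)=Dm(x)-Mx,\quad\Psi_b(x)=D\theta_b(x)-Mx,
\]
for $b\le2\nu$. The branch in use will be identified by
\begin{align*}
f_b(x)&=(-1)^{b+1}(\theta_b(x)-\theta_{b+1}(x)),\quad1\le b<2\nu,\\
b(x)&=1+\#\{b\mid f_b(x)>0\}.
\end{align*}

For the reference pair $(\bar M,\bar D)$, if $s(x)=1$ and $y(x)=r$, the first $q$ entries of $\Psi_b(x)$ are $\tau_b(r)-\tau_i(r)$ and the others vanish. In particular,
\begin{equation}\label{eq:ref}
s(\Psi_b(x))=1,\qquad y(\Psi_b(x))=\tau_b(r).
\end{equation}
Choose $R$ such that these vectors have norm at most $R-2$ for all $r\in[0,1]$, and define
\begin{align*}
\mathcal P&=\{x\mid s(x)=1,\ 0\le y(x)\le1,\ \|x\|\le R\},\\
\mathcal P'&=\{x\in\mathcal P\mid\tfrac1{16}\le y(x)\le\tfrac{15}{16},\ \|x\|\le R-1\}.
\end{align*}
The compact set $\mathcal P'$ lies in the interior of the cone $\mathcal C=\{\alpha x\mid\alpha>0,\ x\in\mathcal P\}$. Finally, let
\[
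F_b=\frac{\Psi_b}{s\circ\Psi_b},\quad F=\frac{\Psi}{s\circ\Psi},\quad E(x)=|y(x)|-\frac{\|x\|}{18q}.
\]

\begin{lemma}\label{lem:map}
There is a bounded open neighborhood $\mathcal N$ of $(\bar M,\bar D)$, with $[D]_i\ge1/2$ for $i\le q$, on which the following hold for all $x,x'\in\mathcal P$ and $b\le2\nu$:
\begin{enumerate}
\item $m(x)=\theta_{b(x)}(x)$, and $\theta_i(x)<m(x)<\theta_q(x)$ for $i=q-3,q-2,q-1$;
\item $s(\Psi_b(x))\ge1/2$ and $F(x)\in\mathcal P'$;
\item $E(F_b(x)-F_b(x'))\ge\frac{4\nu}3E(x-x')$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the reference pair, $f_b(x)=\frac32(2\nu r-b)$ with $r=y(x)$. If no $f_b(x)$ vanishes, the threshold $\theta_{b(x)}(x)=\tau(r)$ differs from all others, so 1) persists under small changes of $(M,D,x)$. If $f_b(x)=0$, the thresholds $b$ and $b+1$ coincide and differ from all others. Nearby, $m$ is their minimum for odd $b$ and their maximum for even $b$. In both cases the sign of $f_b$ selects the correct one. Compactness of $\mathcal P$ gives 1), and 2) follows from~\eqref{eq:ref} by continuity.

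For the reference pair, each of the first $q$ entries of $F_b$ has slope at most $3\nu$ in $r$ in absolute value. Hence
\[
E(F_b(x)-F_b(x'))\ge\big(\tfrac{3\nu}2-\tfrac\nu6\big)|y(x-x')|.
\]
A perturbation changes $F_b$ by a map whose Lipschitz constant on the convex set $\mathcal P$ tends to zero with the perturbation. Since $E$ is Lipschitz, the loss is at most $\frac{4\nu}3\|x-x'\|/(18q)$ on a small neighborhood. This proves 3).
\end{proof}

\subsection{Forcing the Multipliers}
Given a gain $K$, we use $H_xx$ as the state and $v=u-Kx$ as the input. From now on, $x,g_l,z_i,V$, and $\Delta$ refer to these coordinates, so $z_i=[x]_i$ for $i\ge1$. The first $q-1$ disturbance directions will force the multipliers. The remaining
\[
p\coloneqq n-q+1
\]
directions will excite the median map.

\begin{lemma}\label{lem:open}
There are $C_1,\lambda_0>0$, depending only on $\nu$ and $n$, with the following property. For every $\lambda\in(0,\lambda_0)$ there are a gain $K$ and a nonempty open set $\mathcal O$ of specifications on which the dynamics read
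\begin{equation}\label{eq:normal}
x^+=Dv-\lambda Mx,\qquad(M,D)\in\mathcal N,
\end{equation}
and $g_q,\dots,g_n\in\inte\mathcal C$. Moreover, for every multiplier scaled to $\max_i\mu_i=2$,
\begin{align}
&\Delta(x,v)\ge|v-\lambda m(x)|&&\forall x\in\mathcal C,\label{eq:sharp}\\
&\Delta(x,v)=0\ \Rightarrow\ \|x^+\|\le C_1\lambda\|x\|&&\forall x\in\R^n.\label{eq:decay}
\end{align}
\end{lemma}
\begin{proof}
Constants in $O(\cdot)$ depend only on $\nu$ and $n$. We take $\lambda_0$ so small that $\lambda M$ and $\lambda\Psi$ are $\frac12$-Lipschitz for all pairs in $\mathcal N$.

\textit{Weights:} Let $\bar\mu=(2,\dots,2,1,1,1,1)\in\R^q$, with $2\nu$ heavy and four light entries. Consider the vectors in $\{-1,1\}^q$ that are positive on exactly $\nu$ heavy and two light entries, or on exactly $\nu+1$ heavy and no light entries. All are orthogonal to $\bar\mu$. A vector orthogonal to the first family is constant on the heavy entries and on the light entries, and the second family then forces the ratio $2:1$. We can thus select a basis $\sigma_1,\dots,\sigma_{q-1}$ of $\bar\mu^\perp$ among these vectors. We extend $\bar\mu$ and $\sigma_l$ by zeros to all other indices.

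\textit{A base specification:} Choose an invertible $M$ such that $(M,\bar D)\in\mathcal N$ is controllable. This excludes only the zeros of a nonzero polynomial in $M$. Controllable single-input pairs with the same characteristic polynomial are similar. By pole placement, there are therefore $K$ and $H_x$ that yield~\eqref{eq:normal} with $D=\bar D$. Choose $H_u$ so small that $|z_0(x,v)|\le\frac\lambda2(\|x\|+|v|)$.

Define $g_l$ by $-\lambda Mg_l=\sigma_l$ for $l<q$. Complete these vectors to a basis by $g_q,\dots,g_n\in\inte\mathcal C$ of norm less than one. With $a_i=\sum_l|z_i(g_l,0)|$, set
\[
h_i=\begin{cases}a_i+q-1,&1\le i\le q,\\a_i+1,&i=0\text{ or }i>q.\end{cases}
\]

\textit{Location of the multipliers:} Let $\mu\ge0$ with $\max_i\mu_i=2$. In column $l<q$, apply $v_0=-\operatorname{sign}(\mu^\top\sigma_l)$, and set all other inputs of all columns to zero. Column $l<q$ then reaches $\sigma_l+v_0\bar D$, whose state cost is $\sum_{i=1}^q\mu_i-|\mu^\top\sigma_l|$. The costs at step zero sum to $\sum_i\mu_ia_i+O(\lambda)$, and all remaining costs are $O(\lambda)$. Hence
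\begin{equation}\label{eq:test}
\textstyle\sum_lV(g_l)\le\mu^\top h-\psi(\mu)+O(\lambda),
\end{equation}
where
\[
\textstyle\psi(\mu)=\sum_{l<q}|\mu^\top\sigma_l|+|\mu_0|+\sum_{i>q}|\mu_i|.
\]
Conversely, every response satisfies
\[
\bar\mu^\top L(\Phi)\ge\sum_{i=1}^q\bar\mu_ia_i+\sum_{l<q}\min_v\sum_{i=1}^q\bar\mu_i\big|[Dv-\lambda Mg_l]_i\big|.
\]
Since $|v+[\sigma_l]_i|\ge1+[\sigma_l]_iv$ and $\bar\mu^\top\sigma_l=0$, the right side equals $\bar\mu^\top h$. Thus $\gamma^*\ge1$.

This lower bound is continuous in the specification, and so are the tightenings of the finitely many test responses above. We can therefore choose a neighborhood $\mathcal O$ of the base specification on which~\eqref{eq:test} persists and $\gamma^*\mu^\top h\ge\mu^\top h-\lambda$ for all $\mu$ considered. We also require $(M,D)\in\mathcal N$, $\|D-\bar D\|\le\lambda$, $|z_0|\le\lambda(\|x\|+|v|)$, and $g_q,\dots,g_n\in\inte\mathcal C$ on $\mathcal O$. For a multiplier, \eqref{eq:dual} now gives $\psi(\mu)=O(\lambda)$. The seminorm $\psi$ vanishes only on multiples of $\bar\mu$, so the normalization implies $\mu=\bar\mu+O(\lambda)$.

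\textit{The optimal input:} The function
\[
V(x)-\sum_{i\ge1}\mu_i|[x]_i|=\inf_v\big(\mu_0|z_0(x,v)|+V(x^+)\big)
\]
is a seminorm, and zero inputs bound it by $O(\lambda)\|x\|$. As a function of $v$, the residual $\Delta(x,v)$ is therefore
\begin{equation}\label{eq:median}
\textstyle\sum_{i=1}^q\bar\mu_i|v-\lambda\theta_i(x)|
\end{equation}
plus a function with Lipschitz constant $O(\lambda)$, which is at most one for small $\lambda_0$.

The total weight in~\eqref{eq:median} is $4\nu+4$. For $x\in\mathcal C$, Lemma~\ref{lem:map} shows that the thresholds strictly below $m(x)$ weigh at most $2(\nu-1)+3$, and those strictly above at most $2\nu+1$. Hence~\eqref{eq:median} grows with slope at least two on both sides of $\lambda m(x)$. Together with $\Delta\ge0$, this proves~\eqref{eq:sharp}. For arbitrary $x$, a minimizer of $\Delta(x,\cdot)$ lies between the smallest and the largest $\lambda\theta_i(x)$, which proves~\eqref{eq:decay}.
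\end{proof}

For $g\in\inte\mathcal C$, define the \emph{median trajectory} by
\[
x_0^*=g,\quad v_j^*(g)=\lambda m(x_j^*),\quad x_{j+1}^*=\lambda\Psi(x_j^*).
\]
By Lemma~\ref{lem:map}, uniformly for $g$ in compact subsets of $\inte\mathcal C$,
\begin{equation}\label{eq:margin}
\begin{gathered}
s(x_j^*)\ge(\lambda/2)^js(g),\\
\operatorname{dist}(x_j^*,\R^n\setminus\mathcal C)\ge s(x_j^*)/C.
\end{gathered}
\end{equation}
By~\eqref{eq:sharp}, the last $p$ columns of every optimal response are median trajectories.

\section{MEMORY OF NEAR-OPTIMAL CONTROLLERS}\label{sec:lower}
We say that $g_q,\dots,g_n$ admit a \emph{$(k,T)$-recurrence}, with $k<T$, if some $\beta\in\R^{k+1}$ with $\|\beta\|=1$ satisfies
\begin{equation}\label{eq:rec}
\Big|\sum_{i=0}^k\beta_iv_{i+j}^*(g_l)\Big|<\Big(\frac\lambda{9\nu}\Big)^T
\end{equation}
for all $0\le j<T-k$ and $q\le l\le n$. We show that short recurrences are rare, and then that every near-optimal controller of low order produces one.

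\subsection{Short Recurrences Are Rare}
Sequences that obey a short recurrence can follow only few sequences of branches. By expansion, each sequence of branches is compatible with only a small set of initial states.

\begin{lemma}\label{lem:rare}
Fix $(M,D)\in\mathcal N$ and $\lambda\in(0,\lambda_0)$. Suppose that $a,\eta>0$ and $\kappa=a+\eta+a/p$ satisfy
\begin{equation}\label{eq:cond}
\kappa<1,\qquad\Big(\frac{8e(2\nu-1)(1+1/\eta)}{\kappa}\Big)^{\kappa}<\frac{4\nu}3.
\end{equation}
Then, for almost every $(g_q,\dots,g_n)\in(\inte\mathcal C)^p$ and all sufficiently large $T$, there is no $(k,T)$-recurrence with $k\le aT$.
\end{lemma}
\begin{proof}
Let $\bar g$ have ones in entries $q-1$ and $q$ and zeros elsewhere, so that $s(\bar g)=0$ and $E(\bar g)\ge1/2$. Admitting a $(k,T)$-recurrence is an open condition. By Fubini's theorem, it suffices to consider $g_l=g_l^0+r_l\bar g$, where $r$ ranges over a compact cube in $\R^p$ on which all $g_l$ stay in $\inte\mathcal C$. Call $r$ \emph{bad} for $T$ if there is a $(k,T)$-recurrence with $k\le aT$.

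\textit{Passing to an exact recurrence:} Let $r$ be bad. As~\eqref{eq:rec} is strict, we may assume $\beta_k\ne0$. Consider the map
\[
(v_j)_{j<T}\mapsto\Big(\sum_i\beta_iv_{i+j}\Big)_{j<T-k}.
\]
Its transpose is multiplication by the polynomial $\beta$, so its $T-k$ singular values are at least $2^{-T}$ by~\eqref{eq:mahler}. For each $l$, its kernel thus contains a sequence $\tilde v^l$ with
\[
\max_{j<T}|\tilde v_j^l-v_j^*(g_l)|\le\sqrt T\Big(\frac{2\lambda}{9\nu}\Big)^T\le C\Big(\frac\lambda{4\nu}\Big)^T.
\]
Let $\tilde x_j^l$, $j\le T$, solve~\eqref{eq:normal} from $g_l$ with these inputs. Since $\|\lambda M\|\le1/2$, it is within $C(\lambda/(4\nu))^T$ of the median trajectory. By~\eqref{eq:margin}, for large $T$ the points $\chi_j^l=\tilde x_j^l/s(\tilde x_j^l)$ lie in $\mathcal P$ and are within $C(2\nu)^{-T}$ of the normalized median trajectory. The latter is an orbit of the Lipschitz map $F$. Hence
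\begin{equation}\label{eq:pseudo}
\|\chi_{j+1}^l-F_{b(\tilde x_j^l)}(\chi_j^l)\|\le C(2\nu)^{-T},\quad j<T.
\end{equation}
We label $r$ by the signs of the $(2\nu-1)pT$ numbers $f_b(\tilde x_j^l)$, $j<T$. The label determines all branches in~\eqref{eq:pseudo}.

\textit{Counting labels:} Put $k_T=\lfloor aT\rfloor$ and $J=k_T+\lceil\eta T\rceil$. Reducing the monomial of degree $J$ modulo $\beta$ gives coefficients $\omega_i$, common to all $l$, with
\[
\tilde v_{j+J}^l=\sum_{i<k_T}\omega_i\tilde v_{j+i}^l,\qquad0\le j<T-J.
\]
Each substitution of this identity lowers the time index by more than $\eta T$. Every $\tilde v_j^l$ is therefore a polynomial of degree at most $1+1/\eta$ in $\omega$ and $\tilde v_0^l,\dots,\tilde v_{J-1}^l$. The numbers $f_b(\tilde x_j^l)$ are affine in $r$ and the inputs. Thus all labels are sign vectors of one family of polynomials of this degree in
\[
k_T+pJ+p=\kappa pT+O(1)
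\]
variables. By Theorem~\ref{thm:warren} and~\eqref{eq:cond}, there is $Q<4\nu/3$ such that at most $Q^{pT}$ labels occur for large $T$.

\textit{The volume of a label:} Let $r,r'$ have the same label. Fix $l$, and let $E_j$ be the value of $E$ at the difference of the two points $\chi_j^l$ belonging to $r$ and $r'$. Lemma~\ref{lem:map} and~\eqref{eq:pseudo} give
\[
E_{j+1}\ge\tfrac{4\nu}3E_j-C(2\nu)^{-T}.
\]
Since $E_T\le1$, it follows that $E_0\le C(4\nu/3)^{-T}$. On the other hand, $E_0\ge|r_l-r_l'|/(2s(g_l^0))$. All parameters with a given label thus lie in a cube of side $C(4\nu/3)^{-T}$.

The bad set has measure at most $C(3Q/(4\nu))^{pT}$. This is summable in $T$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Controllers Produce Recurrences}
\begin{lemma}\label{lem:ctrl}
Fix a specification in $\mathcal O$. For all sufficiently large $T$, the following holds. If $0<\eps\le(\lambda/(10\nu))^T$ and $k=d(\eps)+n<T$, then $g_q,\dots,g_n$ admit a $(k,T)$-recurrence.
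\end{lemma}
\begin{proof}
Take a controller of order $d(\eps)$ with gain at most $\gamma=(1+\eps)\gamma^*$. Its closed loop has $k$ states. Fix a multiplier as in Lemma~\ref{lem:open}.

\textit{Linearization:} For a horizon $S$, the map from $(w(0),\dots,w(S-1))\in\mathcal W^S$ to $(x(t),v(t))_{t\le S}$ is Lipschitz by Definition~\ref{def:gain}. By Rademacher's theorem, it is differentiable at some interior point $\bar w$. For $t\ge1$ and $t+j\le S$, let $(x_j^{t,l},v_j^{t,l})$ be the derivative of $(x(t+j),v(t+j))$ with respect to $w(t-1)$ in the direction $g_l$. By causality, this is a trajectory starting in $g_l$. Applying the gain bound to perturbations $\sum_l\pm g_l$ with suitable signs at each time yields
\begin{equation}\label{eq:rows}
\sum_{t=1}^{t'}\sum_{l=1}^n\big|z_i(x_{t'-t}^{t,l},v_{t'-t}^{t,l})\big|\le\gamma h_i,\qquad t'\le S.
\end{equation}

\textit{Averaging:} We telescope the residuals along all these trajectories up to time $S$. By~\eqref{eq:rows}, the stage costs sum to at most $S\gamma\mu^\top h$ and the terminal values of $V$ to at most $C$. By~\eqref{eq:dual}, the initial values sum to $S\gamma^*\mu^\top h$. Hence
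\[
\sum_{t=1}^S\sum_{l=1}^n\sum_{j<S-t}\Delta(x_j^{t,l},v_j^{t,l})\le C(S\eps+1).
\]
Let $S\ge\max\{2T,1/\eps\}$ be a multiple of $T$, and split $1,\dots,S-T$ into blocks of length $T$. For some block $\{t_0-T+1,\dots,t_0\}$, the trajectories starting in it have total residual at most $\varrho=CT\eps$. Each has at least $T$ steps.

\textit{Tracking:} Let $(x_j,v_j)$ be one of these trajectories with $l\ge q$. As long as $x_j\in\mathcal C$, \eqref{eq:sharp} gives $|v_j-\lambda m(x_j)|\le\varrho$, and thus
\[
\|x_{j+1}-x_{j+1}^*\|\le\tfrac12\|x_j-x_j^*\|+\|D\|\varrho.
\]
We have $\varrho=o((\lambda/2)^T)$. By induction and~\eqref{eq:margin}, for large $T$ the state stays in $\mathcal C$ and within $2\|D\|\varrho$ of $x_j^*$ for all $j<T$. Consequently,
\begin{equation}\label{eq:track}
|v_j^{t,l}-v_j^*(g_l)|\le CT\eps
\end{equation}
for $t_0-T<t\le t_0$, $l\ge q$, and $j<T$.

\textit{Rank:} Keep the disturbances from time $t_0$ on fixed. Let $\Lambda$ be the derivative at $\bar w$ of $(v(t_0),\dots,v(t_0+k))$ with respect to the earlier disturbances. Suppose that $\Lambda$ is injective on a subspace of dimension $k+1$. On a sphere of small radius $\alpha$ around $\bar w$ in these directions, the closed-loop state at time $t_0$ is a continuous map into $\R^k$. By the Borsuk--Ulam theorem, it agrees at two antipodal points $\bar w\pm\alpha\hat w$. These produce the same inputs from time $t_0$ on. However, the inputs differ by $2\alpha\Lambda\hat w+o(\alpha)$, which is nonzero for small $\alpha$.

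Hence $\Lambda$ has rank at most $k$, and $\beta^\top\Lambda=0$ for some $\beta$ with $\|\beta\|=1$. In particular, $\sum_i\beta_iv_{i+j}^{t_0-j,l}=0$ for $0\le j<T-k$. By~\eqref{eq:track}, the left side of~\eqref{eq:rec} is at most $CT(\lambda/(10\nu))^T$, which is less than $(\lambda/(9\nu))^T$ for large $T$.
\end{proof}

\subsection{Comparison to FIR Tubes}
We can now compare the order of an arbitrary controller with the FIR horizon.
\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is an integer $n_0(\delta)$ such that the following holds. Let $(A,B)$ be a controllable single-input system with $n$ states, and let either
\begin{enumerate}
\item $n\ge6$ and $c=1/200$, or
\item $n\ge n_0(\delta)$ and $c=1-\delta$.
\end{enumerate}
Then there is a nonempty open set of specifications such that, for almost every specification in it, $N(\eps)=\Theta(\log(1/\eps))$ as $\eps\to0$ and
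\[
c\,N(\eps)\le d(\eps)\le N(\eps)+n
\]
for all sufficiently small $\eps$. For these specifications, no controller of finite order has gain at most $\gamma^*$ in the sense of Definition~\ref{def:gain}.
\end{theorem}
\begin{proof}
We first choose $\nu,a,\eta$ with $a>c$ that satisfy~\eqref{eq:cond}. In case 1), take $\nu=1$ and $a=\eta=1/150$. Then $q=6$ and $1/75\le\kappa\le1/50$, and
\[
(8e\cdot151\cdot75)^{1/50}<1.29<4/3.
\]
In case 2), take $a=1-\delta/2$ and $\eta=\delta/8$. If $p\ge8/\delta$, then $1/2\le\kappa\le1-\delta/4$. Condition~\eqref{eq:cond} therefore holds once
\[
\big(32e\nu(1+8/\delta)\big)^{1-\delta/4}<4\nu/3,
\]
which is true for some $\nu$ depending only on $\delta$. Set $n_0(\delta)=2\nu+3+\lceil8/\delta\rceil$.

In both cases, choose $\lambda<\min\{\lambda_0,1/C_1,1\}$ so small that
\begin{equation}\label{eq:lambda}
a\,\frac{\log(1/(C_1\lambda))}{\log(10\nu/\lambda)}>c,
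\end{equation}
and let $\mathcal O$ be given by Lemma~\ref{lem:open}. By Lemma~\ref{lem:dual} and~\eqref{eq:decay}, the bound~\eqref{eq:trunc} holds on $\mathcal O$ with $\rho=C_1\lambda$.

The pair $(M,D)$ does not depend on $G$, and admitting a $(k,T)$-recurrence is an open condition on the specification. By Fubini's theorem, the conclusion of Lemma~\ref{lem:rare} thus holds almost everywhere on $\mathcal O$. Fix such a specification and put
\[
T=\Big\lfloor\frac{\log(1/\eps)}{\log(10\nu/\lambda)}\Big\rfloor.
\]
For small $\eps$, Lemmas~\ref{lem:rare} and~\ref{lem:ctrl} give $d(\eps)+n>aT$. With~\eqref{eq:trunc} and~\eqref{eq:lambda}, this yields $d(\eps)\ge cN(\eps)$ for small $\eps$. The upper bound on $d(\eps)$ is~\eqref{eq:real}, which also gives $N(\eps)>aT-2n$. Finally, a controller of finite order with gain at most $\gamma^*$ would keep $d(\eps)$ bounded.
\end{proof}

\begin{remark}
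The theorem covers linear tube parameterizations beyond FIR, such as an FIR part followed by a static gain, rational basis functions with optimized poles, and periodic controllers. For example, a convex combination of the responses of $J$ stabilizing static gains can be realized with $(J+1)n$ states. On the specifications of the theorem, it needs $J=\Omega(\log(1/\eps))$.
\end{remark}

\begin{remark}
For nonlinear controllers, the incremental gain is essential. If only the deviation from the origin is bounded, static nonlinear feedback approaches or improves on the best linear performance~\cite{BS,Shamma}. Moreover, the theorem does not say that FIR tubes are efficient for every specification. The open sets may be small and their parallelotopes ill-conditioned, and the range of $\eps$ depends on the specification.
\end{remark}

\section{ILLUSTRATIVE EXAMPLE}\label{sec:ex}
We illustrate the mechanism in exact arithmetic for $\nu=1$ and $n=6$. Here $\bar D=(1,\dots,1)$, and the nonzero rows of $\bar M$ are
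\begin{align*}
[\bar Mx]_1&=\tfrac{13}8[x]_5-\tfrac18[x]_6,\\
[\bar Mx]_2&=\tfrac18[x]_5-\tfrac{13}8[x]_6,\\
[\bar Mx]_6&=[x]_5-[x]_6.
\end{align*}
The weights $\bar\mu=(2,2,1,1,1,1)$ are forced by the five sign vectors whose positive entries are $\{1,2\}$, $\{1,3,4\}$, $\{1,3,5\}$, $\{1,4,5\}$, and $\{2,3,4\}$. A median trajectory with $s(g)=1$ and $y(g)=r_0$ has the inputs $v_j^*=\lambda^{j+1}r_{j+1}$, where
\[
r_{j+1}=\tfrac18+\tfrac32\min\{r_j,1-r_j\}.
\]
For $r_0=1/2$, the normalized inputs are
\[
\tfrac78,\ \tfrac5{16},\ \tfrac{19}{32},\ \tfrac{47}{64},\ \tfrac{67}{128},\ \tfrac{215}{256},\ \tfrac{187}{512},\ \dots
\]
The response is thus a geometrically damped orbit of a tent map. The reference pair itself is not controllable, and Theorem~\ref{thm:main} uses the nearby controllable pairs of Lemma~\ref{lem:open}, which retain the expansion.

\section{CONCLUSIONS}\label{sec:con}
This paper has compared the memory of FIR tubes with that of all continuous controllers of the same incremental gain. For every controllable single-input system with at least six states, both grow like $\log(1/\eps)$ almost everywhere on an open set of specifications. In high dimension, the open set can be chosen so that their ratio is arbitrarily close to one. The growth of the horizon in SL-DRS designs can therefore be a property of the control problem itself. Systems with fewer than six states or with several inputs are not covered by these results.

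\end{document}
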